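\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PB}{{\rm P}_{{\rm B},\gamma}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\fam}[1]{[\![#1]\!]}

\begin{document}

\title{Finite-Length Scaling on the Gaussian Channel:\\
Attenuated Soft-Decision Decoding of\\ Large-Girth Expander LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a regular low-density parity-check code of length $n$, whose Tanner graph $G$ is a spectral expander of logarithmic girth, be used on the binary-input Gaussian channel with noise level $\sigma$. Decode it by a smooth, {\em attenuated} message-passing rule, with no limit on the number of iterations. If density evolution has a single non-degenerate critical point, at $\sigma^*$, we prove that throughout the waterfall the probability of a large error event is
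\[
Q\bigl(\sqrt n\,(\sigma_G-\sigma)/\alpha\bigr)+O(n^{-c})\, .
\]
The slope $\alpha$ is given by a formula on the infinite tree and is the same for all such graphs. The finite-length threshold $\sigma_G$ is polynomially close to $\sigma^*$; the exact order of this shift is not determined. Attenuation holds for smoothly saturated normalized belief propagation with factor below $(l-1)^{-1/2}$, where $l$ is the variable degree. We check all hypotheses for one explicit decoder. Exact and quantized belief propagation are not covered.
\end{abstract}

\section{Introduction}

Density evolution (DE) \cite{RU01} locates the threshold of a low-density parity-check (LDPC) code under iterative decoding. A designer also needs the shape of the error curve around it. Amraoui, Montanari, Richardson and Urbanke \cite{AMRU04,AMRU09} proposed that this {\em waterfall} is a Gaussian tail function of $\sqrt n$ times the distance to a finite-length threshold, for general channels and decoders. The status of this proposal depends on the channel.
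\vspace{0.2cm}

{\bf Erasures.} On the erasure channel the decoder uses each edge once, and for a random graph it is a finite-dimensional Markov chain \cite{LMSS01}. On this basis the Gaussian law was proved for ensemble averages in \cite{AMRU09}, under the hypothesis of a single critical point. The shift of order $n^{-2/3}$ predicted in \cite{AMRU04} was established by Dembo and Montanari \cite{DM08} for left-regular Poisson ensembles.
\vspace{0.2cm}

{\bf Soft decisions.} For the Gaussian channel, Ref.~\cite{AMRU04} shows that the same law fits the measured curves of a hardware decoder, and Ref.~\cite{AMRU09} names general channels as the most important extension. Ezri, Montanari, Oh and Urbanke \cite{EMU07,EMOU08} showed how to compute the slope for finite message alphabets, taking the law itself as a hypothesis. We know of no proof of the law for soft-decision iterative decoding of LDPC codes on a noisy channel.

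The obstacle is the number of iterations. Inside the waterfall the decoder spends about $n^{1/4}$ iterations near the critical point, and it reuses every edge in each of them. The usual justification of DE stops after $O(\log n)$ iterations. Korada and Urbanke \cite{KU11} control unboundedly many iterations, but at a fixed distance below threshold and after the error rate has become small.
\vspace{0.2cm}

{\bf A scaling law for individual codes.} We prove the Gaussian law on the Gaussian channel for decoders that are smooth and {\em attenuated}. Roughly, the second condition says that a small perturbation of one message decays in mean square as it spreads. As in \cite{AMRU04}, we assume a single critical point and we count large error events. There is no average over graphs: the law holds for {\em every} regular expander of logarithmic girth, including explicit algebraic ones. The graph affects the position of the waterfall, but to leading order it affects neither the shape nor the slope.
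\vspace{0.2cm}

{\bf What is left open.} We bound the shift only by $n^{-c}$ for a small $c>0$. The law is therefore centered at the threshold of the given code, and we do not prove that it can be centered at the asymptotic threshold. The girth condition excludes typical graphs of the unexpurgated standard ensemble. Exact belief propagation (BP), min-sum and quantized rules fall outside our hypotheses. For normalized BP with a small enough factor we prove attenuation, but the single critical point remains an assumption on DE.
\vspace{0.2cm}

Several ingredients are borrowed. Attenuation is the local stability condition of the cavity method, and is close to endogeny \cite{AB05}. Our feedback device is related to DE at fixed entropy \cite{MMRU09}. The perturbation of transfer operators follows the idea of Keller and Liverani \cite{KL99}. The trace estimate in Lemma~\ref{lem:op} adapts the matrix version of Stein's method \cite{PMT16}, and the final normal approximation uses the bound of \cite{Cha09,NP12}.

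\section{Heuristic arguments}

Nothing in this section is used in the proofs.

Near a critical point, DE has one slow coordinate $s$, the average of a suitable function $\psi$ of the messages. One iteration changes it by
\[
\Delta s\approx b\,(\sigma^*-\sigma)+\kappa s^2\, .
\]
The decoder arrives from $s<0$ and succeeds if it gets past $s=0$. At length $n$ the noise realization adds a term of order $n^{-1/2}$ to the right-hand side. If this term is Gaussian and does not change with time, the scaling law follows.

To see when it is frozen, perturb one message and follow the perturbation for $j$ iterations. Each path carries a product $\pi$ of $j$ derivatives of the update rule. The signed sum $\sum\pi$ is governed by linearized DE, so its growth rate at the critical point is one. The sum $\sum|\pi|$ generally grows exponentially, which is why worst-case bounds fail. The sum $\sum\pi^2$ may nevertheless decay. If it does, the Jacobian of many iterations should have one neutral direction and should contract all the others.

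We remove the neutral direction by {\em pinning}: a global feedback holds the empirical average of $\psi$ at prescribed values $s_t$. The pinned decoder contracts, so it forgets its past in $O(\log n)$ iterations. This allows us to analyze all sequences $(s_t)$ at once. If we then take for $s_t$ the values produced by the real decoder, the feedback vanishes and the two decoders coincide. The outcome is a one-dimensional recursion $\Delta s\approx h(s)$ with a smooth random drift $h$. Decoding succeeds exactly when $\min h>0$.

On the erasure channel the analogous curve is rough, and its Brownian fluctuations near the minimum produce the $n^{-2/3}$ shift \cite{AMRU04}. Here the curve is smooth, and we expect the shift to come mainly from the cycles of the graph.

\section{Results}

{\bf Graphs.} Fix $l,k\ge3$ and $c_0>0$, and put $d=(l-1)(k-1)$. Let $\mathcal G_n$ be the set of $(l,k)$-regular Tanner graphs with $n$ variable nodes and girth at least $c_0\log n$, whose real biadjacency matrix has second singular value at most $(1-c_0)\sqrt{lk}$.

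Such graphs exist if $c_0$ is small, which we may assume. Identify the fundamental group of $K_{k,l}$ with a finite-index subgroup of $SL_2(\mathbb Z)$, and take the covers obtained by reduction modulo large primes. They have logarithmic girth by the argument of Margulis \cite{Mar82}, and a uniform gap by Selberg's theorem \cite{Lub94}.
\vspace{0.2cm}

{\bf Decoders.} The all-zero codeword is sent, which is no restriction for a symmetric decoder. Node $v$ receives $y_v=1+\sigma g_v$, where the $g_v$ are independent standard normal variables. The variable-to-check message on an edge $e$ at $v$ starts from $f_0(y_v)$. All messages are updated in parallel by
\[
x_e\leftarrow f(y_v;x_{e_1},\dots,x_{e_d})\, ,
\]
where $e_1,\dots,e_d$ are the remaining edges of the other $l-1$ checks at $v$. The rule $f$ is invariant under permuting these checks, and under permuting the inputs of any one of them. Write $\partial_i=\partial/\partial x_i$.

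A bit counts as wrong if the message on its first edge is not positive. Let $\PB(G,\sigma)$ be the probability that at least $\gamma n$ bits are wrong after {\em every} iteration.

Let $\cT_\sigma\mu$ be the law of $f(1+\sigma g;X_1,\dots,X_d)$ for independent $X_i\sim\mu$, and let $\mu^*$ be a fixed point of $\cT_{\sigma^*}$. With expectations taken at $(\sigma^*,\mu^*)$, define
\[
\cL\phi(x)=d\,\E[\partial_1f\;\phi(f)\mid X_1=x]\, ,\qquad
\cS\phi(x)=d\,\E[(\partial_1f)^2\phi(f)\mid X_1=x]\, .
\]
Conditioning on an input always means substituting its value. We call the decoder {\em attenuated} if the following hold.
\begin{itemize}
\item[(A1)] Messages lie in a compact interval $I$. As functions of $(\sigma,g,x)$, for $\sigma$ near $\sigma^*$, the rules $f$ and $f_0$ are smooth with all derivatives bounded. Moreover $\sup|\partial_if|<1$.
\item[(A2)] The spectral radius of $\cS$ on $C^0(I)$ is less than one.
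\end{itemize}
We say that DE has a {\em single non-degenerate critical point} if the following hold.
\begin{itemize}
\item[(C1)] On $C^1(I)$, the powers $\cL^j$ converge in norm to a rank-one projection $\phi\mapsto\ell(\phi)\varphi$. We let $\psi$ be the primitive of $\varphi$ with $\mu^*(\psi)=0$. It is shown below to be smooth.
\item[(C2)] The following two numbers are positive:
\[
b=-\E[\varphi(f)\,\partial_\sigma f]\, ,\qquad
\kappa=\sum_{i<j}(\ell\otimes\ell)\bigl(\partial_i\partial_j\E[\psi(f)\mid X_i,X_j]\bigr)\, .
\]
\item[(C3)] The DE iterates $\mu^*_t$ at $\sigma^*$ converge weakly to $\mu^*$, and $t\,\mu_t^*(\psi)$ has a finite negative limit. The laws $\mu^*$ and $\mu_t^*$, $t\ge1$, give mass greater than $\gamma$ to $\{x<0\}$. Every DE trajectory $(\nu_j)_{j\in\mathbb Z}$ at $\sigma^*$ with $\nu_0(\psi)\ne0$, and with $\nu_j\to\mu^*$ as $j\to-\infty$, satisfies $\nu_j\{x\le0\}<\gamma$ for some $j$.
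\end{itemize}
In words, DE at $\sigma^*$ runs into an ordinary tangency, and meets no second obstacle beyond it. All five conditions concern DE alone.
\vspace{0.2cm}

{\bf The slope.} On the infinite Tanner tree at noise level $\sigma^*$, run $j$ iterations from independent messages of law $\mu^*$, and take the conditional mean given $g$. This is a bounded martingale in $j$; call its limit $X_e$. Fix a variable node $o$ and put
\[
\Theta_j=\sum_e\frac{\partial\psi(X_e)}{\partial g_o}\, ,\qquad
\Theta=\lim_{j\to\infty}\frac1j\sum_{i<j}\Theta_i\, .
\]
The first sum runs over the $ld^j$ edges whose computation tree contains $o$ at depth $j$, and the derivative is given by the chain rule along the path from $o$ to $e$. Let $g^\tau=\tau g+\sqrt{1-\tau^2}\,g'$, with $g'$ an independent copy of $g$, and define $\alpha\ge0$ by
\begin{equation}\label{eq:alpha}
\alpha^2=\frac1{l^2b^2}\int_0^1\E\bigl[\Theta(g)\,\Theta(g^\tau)\bigr]\,d\tau\, .
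\end{equation}
As usual, $Q$ is the tail function of the standard normal law.

\begin{theorem}[Scaling of Attenuated Decoders]\label{thm:main}
Assume {\rm(A1), (A2)} and {\rm(C1)--(C3)}. Then the limit $\Theta$ exists in $L^2$, and $\alpha\ge\sigma^*/\sqrt2$. There are $c_1,c_2>0$ such that, for large $n$, every $G\in\mathcal G_n$ has a threshold $\sigma_G$ with $|\sigma_G-\sigma^*|\le n^{-2c_1}$ and
\begin{equation}\label{eq:main}
\PB(G,\sigma)=Q\left(\frac{\sqrt n\,(\sigma_G-\sigma)}{\alpha}\right)+O(n^{-c_2})\, ,
\end{equation}
uniformly in $G\in\mathcal G_n$ and $|\sigma-\sigma^*|\le n^{-c_1}$. The same holds if the decoder is stopped after $n$ iterations.
\end{theorem}

Up to $o(n^{-1/2})$, the number $\sigma_G$ is thus the noise level at which the error probability is $1/2$. This is the definition of the finite-length threshold in \cite{AMRU04}.

Normalized BP \cite{YHB04}, with a smooth saturation at level $x_{\max}$ and fixed factors $a_0,a>0$, is the rule
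\begin{equation}\label{eq:nbp}
f=x_{\max}\tanh\frac{a_0y+a\sum_cm_c}{x_{\max}}\, ,\qquad
\tanh\frac{m_c}2=\prod_{i\in c}\tanh\frac{x_i}2\, .
\end{equation}

\begin{proposition}[Examples]\label{prop:ex}
{\rm(a)} If $a^2(l-1)<1$, the rule \eqref{eq:nbp} with $f_0=0$ satisfies {\rm(A1)}, and it satisfies {\rm(A2)} at every fixed point of DE.

{\rm(b)} Let $(l,k)=(3,4)$, $I=[-1,1]$, $f_0=0$ and $\lambda(y)=0.99\,(1-2Q(4y))$. Consider the soft majority rule
\[
f=\frac{m_1+m_2}2+\lambda(y)\,\frac{1-m_1m_2}2\, ,\qquad m_1=x_1x_2x_3,\quad m_2=x_4x_5x_6\, .
\]
It satisfies all five hypotheses, with $\sigma^*\approx0.70$, for every small enough $\gamma>0$.
\end{proposition}

\section{Proofs}

Let $N=ln$ be the number of edges. We call the $g_v$ {\em labels}, and write $\partial_v=\partial/\partial g_v$ and $\nabla=(\partial_v)_v$. For a vector $z$, the symbols $|z|$, $|z|_\infty$ and $\av z$ denote its Euclidean norm, its maximum norm and its average. Scalar functions act on vectors coordinatewise. We write $\|\cdot\|$ for operator norms and $\|\cdot\|_p$ for $L^p$ norms.

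The constants $C$, $c>0$ and $\rho<1$ may change from line to line, and $\Lambda$ stands for a power of $\log n$. The parameters introduced below are chosen in the order $\theta$, $m$, $(R,r,T)$, $\varepsilon$, $\delta$, $t_0$. Exponents, exponential rates, and the constants in $C\varepsilon$ and $C\delta$ do not depend on the last three.

We use four standard facts, for $p\ge2$.
\begin{itemize}
\item[(F1)] If $\E_S$ averages over a set $S$ of labels, then $\|Y-\E_SY\|_p\le C\sqrt p\,\||\nabla_SY|\|_p$ \cite{Pis86}.
\item[(F2)] For independent $Y_i\ge0$, we have $\|\sum Y_i\|_p\le2\sum\E Y_i+Cp\|\max Y_i\|_p$ \cite[Ch.~15]{BLM13}.
\item[(F3)] If $Y_e$ depends only on the labels within distance $j$ of $e$, then $\|\av Y-\E\av Y\|_p\le C^j\sqrt{p/N}\max_e\|Y_e\|_p$. Indeed, the edges split into $C^j$ classes of independent variables. If the $Y_e$ are bounded and $C^j\le n^{1/10}$, a deviation larger than $n^{-1/4}$ therefore has probability at most $e^{-n^{1/4}}$.
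\item[(F4)] If $p\ge\log n$, the maximum of polynomially many variables has $L^p$ norm at most $C$ times the largest of their $L^p$ norms.
\end{itemize}

Let $P$ be the doubly stochastic matrix with $(Pz)_e=d^{-1}\sum_iz_{e_i}$. Let $\Pi$, $\Pi_V$ and $\Pi_C$ be the orthogonal projections onto the vectors that are constant, constant at each variable node, and constant at each check node. Then $P=(l\Pi_V-1)(k\Pi_C-1)/d$. Since $l\ge3$, the matrix $(l\Pi_V-1)/(l-1)$ is the average of $\Pi_V$ and a contraction that commutes with $\Pi$. The same is true on the check side. As $\|\Pi_V\Pi_C-\Pi\|\le1-c_0$, we get
\begin{equation}\label{eq:gap}
\|P-\Pi\|\le1-c_0/4\, .
\end{equation}

\subsection{Pinning}

We have $\cL^j\phi=d^j\E[U'\phi(U)]$ and $\cS^j\phi=d^j\E[U'^2\phi(U)]$, where $U:I\to I$ is the random map obtained by following one path for $j$ iterations. Since $|U'|\le1$, differentiating $q\ge1$ times gives
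\[
\|\cL^j\phi\|_{C^q}+\|\cS^j\phi\|_{C^q}\le2\|\cS^j1\|_{C^0}\|\phi\|_{C^q}+C_{j,q}\|\phi\|_{C^{q-1}}\, .
\]
By (A2), (C1) and induction on $q$, the powers of $\cL$ are bounded on every $C^q$, and the powers of $\cS$ decay exponentially. In particular $\varphi$ is smooth.

The derivative $\partial_\sigma f$ vanishes when $f$ is an endpoint of $I$. Since $b\ne0$, the measure $\varphi\,d\mu^*$ is nonzero on the interior of $I$. We can therefore fix a smooth $\chi$, vanishing at the endpoints, with $\mu^*(\chi\varphi)=1$. Put $\theta=1/(4+4\sup|\chi|\sup|\varphi|)$.

A {\em step with control $u$} moves every message for time $u$ along the flow of the vector field $\chi$, and then performs $m$ iterations. Its output on an edge $e$ is a function $F$ of $\sigma$, $u$, some labels, and $D=d^m$ inputs. It satisfies $\partial_uF=\sum_i\chi(x_i)\partial_iF$. From now on $e_1,\dots,e_D$ denote the input edges of a step, and depth is counted in steps. For independent inputs of law $\mu$, define
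\begin{gather*}
\sL\phi(x)=D\,\E[\partial_1F\,\phi(F)\mid X_1=x]\, ,\qquad
\sM\phi=\sL\phi-\mu(\chi\,\sL\phi)\,\varphi\, ,\\
q_{ii'}=\E[\partial_iF\,\partial_{i'}F\mid X_i,X_{i'}]\, .
\end{gather*}

\begin{lemma}\label{lem:step}
There is $m$ such that, for every $\varepsilon>0$, the following hold for $(\sigma,u,\mu)$ in a neighborhood of $(\sigma^*,0,\mu^*)$.
\begin{itemize}
\item[\rm(a)] $|\partial_iF|\le\theta$ and $Dq_{ii}\le\theta^2$.
\item[\rm(b)] For all $G\in\mathcal G_n$, $x\in I^N$ and $z\in\mathbb R^N$,
\[
\sum_e\sum_{i,i'}q_{ii'}(x_{e_i},x_{e_{i'}})\,z_{e_i}z_{e_{i'}}\le\theta^2|z|^2+CN\av{\varphi(x)z}^2\, .
\]
\item[\rm(c)] On $C^1(I)$ we have $\|\sM\|\le1/2$, and a product of $j$ operators $\sL$, each with its own parameters, has norm at most $C_\varepsilon e^{\varepsilon j}$. Moreover $\|\sL\varphi-\varphi\|_{C^1}+\|\sM\varphi\|_{C^1}+|\mu(\chi\varphi)-1|\le\varepsilon$.
\end{itemize}
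\end{lemma}

\begin{proof}
By continuity, it suffices to prove (a) and (b) at the center, with $\theta/2$ in place of $\theta$. There $Dq_{ii}=\cS^m1$, so (a) holds for large $m$.

Consider two leaves whose paths from the root share exactly $a<m$ links and then separate through inputs $h\ne h'$ of $f$. With $j=m-a-1$,
\[
d^{a+2j}q_{ii'}=(\cL^j\otimes\cL^j)\,\E[\partial_hf\,\partial_{h'}f\,(\cS^a1)(f)\mid X_h,X_{h'}]
=c_{ahh'}\,\varphi\otimes\varphi+O(\rho^m)\, ,
\]
where $|c_{ahh'}|\le C\rho^a$. A leaf has at most $d^{m-a}$ such partners, and each edge is a leaf of $D$ roots. Hence the error terms and the diagonal contribute at most $Cm\rho^m|z|^2$. By \eqref{eq:gap}, the main terms for a given $a$ contribute at most
\[
C\rho^a|P^j(\varphi(x)z)|^2\le C\rho^a\bigl(\rho^j|z|^2+N\av{\varphi(x)z}^2\bigr)\, .
\]
Summing over $a$ proves (b).

A product of $j$ operators $\sL$ has the form $\phi\mapsto D^j\E[U'\phi(U)]$. The derivative of this function is $D^j\E[U''\phi(U)]+D^j\E[U'^2\phi'(U)]$. The two expressions that contain only $\phi(U)$ are continuous in the parameters, uniformly on the unit ball of $C^1$, because that ball is precompact in $C^0$. So for fixed $j$ the product is within $2\|\cS^{mj}1\|_{C^0}+o(1)$ of $\cL^{mj}$ as the neighborhood shrinks. Taking $j$ large gives the bound on products. Taking $j=1$ gives $\|\sM\|\le C\rho^m+o(1)$, because $\phi\mapsto\phi-\mu^*(\chi\phi)\varphi$ annihilates $\varphi$. The last claim follows by continuity.
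\end{proof}

Let $x^0$ be the messages after $t_0$ ordinary iterations, and let $\mu_0$ be their law. A {\em driving} is a sequence $s_0,s_1,\dots$ in $[-\delta,\delta]$. The {\em pinned decoder} $x^{t+1}=\sF_t(x^t)$ performs steps with control $s_t-\av{\psi(x^t)}$. The {\em pinned DE} $(\mu_t)$ performs steps with control $u_t=s_t-\mu_t(\psi)$.

For signed measures of total mass zero, put $\|\nu\|=\sup\{\nu(\Phi):\|\Phi'\|_{C^1}\le1\}$. This norm metrizes weak convergence of laws on $I$. The derivative of a pinned DE step along a segment of laws acts on $\Phi'$ by $\sM$. So near $\mu^*$ the step is $\frac12$-Lipschitz in $\mu$, and it is $C$-Lipschitz in $(\sigma,s_t)$. For small $\delta$, large $t_0$ and $\sigma$ close to $\sigma^*$, it follows that $\|\mu_t-\mu^*\|\le C\delta$ for every driving. Lemma~\ref{lem:step} then applies at all times, and it gives
\begin{equation}\label{eq:dekernel}
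\frac{\partial\mu_t(\psi)}{\partial s_{t-j}}=\mu_{t-j}(\chi\,\sL_{t-j}\sM_{t-j+1}\cdots\sM_{t-1}\varphi)=\mathbf 1_{j=1}+O(\varepsilon2^{-j})\, .
\end{equation}

Under the constant driving $s$, the laws $\mu_t$ converge to a fixed point $\mu_{\sigma,s}$. Put $h_\infty(\sigma,s)=\mu_{\sigma,s}(\psi)-s$. We claim that
\begin{equation}\label{eq:parabola}
h_\infty(\sigma,s)=m\kappa s^2+o(s^2)+O(|\sigma-\sigma^*|)\, .
\end{equation}
It suffices to take $\sigma=\sigma^*$. Regard $(\mu_{\sigma^*,s}-\mu^*)/s$ as a bounded functional of $\Phi'\in C^1$. By expanding the fixed-point equation on smooth functions, we see that any weak-$*$ limit $\ell'$ as $s\to0$ solves $\ell'=\ell'\sM+\mu^*(\chi\sL\,\cdot)$. The unique solution is $\ell$. Hence the control $u=-h_\infty$ is $o(s)$, and each of the $m$ laws $\nu$ entering an iteration of the step has $(\nu-\mu^*)/s\to\ell$. Since $\cL\varphi=\varphi$, each iteration raises the mean of $\psi$ by $\kappa s^2+o(s^2)$. The flow changes it by $u(1+o(1))$. These changes sum to zero, which proves \eqref{eq:parabola}.

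\subsection{Local messages}

Let $R=\lfloor c\log n\rfloor$, with $c$ so small that neighborhoods of depth $3R$ are trees and all factors $C^R$ below are at most $n^{1/10}$. Let $r=\lfloor c'R\rfloor$, with a small $c'$ fixed in Lemma~\ref{lem:track}, and put $\eta=\theta^{r/2}$. Thus $\eta$ is a small negative power of $n$.

Fix a driving. Extend the computation tree of $e$ beyond depth $3R$ by an abstract tree with fresh labels. Let $X^t_e$ be the message computed on this tree with the controls $u_0,\dots,u_{t-1}$; it has law $\mu_t$. Let $\tx^t_e$ be its conditional mean given the labels of the first $r$ levels. Let $J_t$ be the $N\times N$ matrix whose entry $(e,e_i)$ is $\partial_iF$, evaluated with inputs $\tx^t$ and control $u_t$. Put
\[
K_t=1-N^{-1}\chi(\tx^t)\varphi(\tx^t)^\top,\qquad B_t=J_tK_t\, .
\]
The Jacobian $\sF_t'$ has the same form, and therefore
\begin{equation}\label{eq:jac}
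\|\sF_t'(x)-B_t\|\le C|x-\tx^t|_\infty+C|\av{\psi(\tx^t)}-\mu_t(\psi)|\, .
\end{equation}

\begin{lemma}\label{lem:local}
The following have $L^p$ norm at most $Cp^C\theta^{j/2}$:
\begin{itemize}
\item[\rm(a)] the length of the gradient of $X_e^t$, or of $\tx^t_e$, in the labels below the first $j$ levels;
\item[\rm(b)] the length of any row of $J_{t+j-1}\cdots J_t$, for $j\le R$.
\end{itemize}
Consequently $X^t_e-\tx^t_e$ and $\tx_e^{t+1}-F(u_t;\tx^t_{e_1},\dots,\tx^t_{e_D})$ have $L^p$ norm at most $Cp^C\eta$.
\end{lemma}

\begin{proof}
In either case let $W_j$ be the sum, over paths of $j$ steps from the root, of the squared product of the derivatives $\partial_iF$. Different inputs have disjoint subtrees, so Lemma~\ref{lem:step}(a) gives $\E W_j\le\theta^{2j}$. (For (b) we use that the law of $\tx^t_e$ is within $C\eta$ of $\mu_t$, by (a) and (F1).) Also $W_j$ is at most $\theta^{2i}$ times a sum of $D^i$ independent variables of type $W_{j-i}$. For large $p$, choose $i=O(\log p)$ with $CpD^{i/p}\theta^i\le1/2$. Then (F2) gives
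\[
\|W_j\|_p\le2D^i\theta^{2j}+\tfrac12\theta^i\sup\|W_{j-i}\|_p\, .
\]
Hence $\|W_j\|_p\le4D^i\theta^j$. This proves (b), and it proves (a) for $X^t_e$ after a sum over levels. Jensen's inequality gives (a) for $\tx^t_e$, and (F1) gives the last sentence.
\end{proof}

For $t\ge r$, the message $\tx^t_e$ is the integral of a smooth function against a power of $\mu_{t-r}$. So if two runs have parameters $(\sigma,u,\mu)$ within $\Delta$ of each other during their last $r$ steps, their local messages $\tx$ and $\tx'$ satisfy
\begin{equation}\label{eq:liploc}
|\tx-\tx'|_\infty\le C^r\Delta\, .
\end{equation}

\subsection{Contraction}

The next lemma is the main estimate. It passes from mean-square decay on the tree to contraction, on the given graph, of every perturbation, including those that depend on the noise.

\begin{lemma}\label{lem:op}
There are $\rho<1$ and an integer $j_*$ of order $\log\log n$ such that, for every fixed driving and $t$,
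\[
\Pr\bigl\{\|B_{t+j_*-1}\cdots B_t\|>\rho^{j_*}\bigr\}\le e^{-\log^5n}\, .
\]
\end{lemma}

\begin{proof}
Let $p=\log^6n$. Let $\beta_j$ be the supremum over $t$ of the $L^{p/j^2}$ norm of $\|B_{t+j-1}\cdots B_t\|$, and let $\beta_0=1$. We first show that, for $1\le j\le\sqrt{\log n}$,
\begin{equation}\label{eq:rec}
\beta_{j+1}^2\le\tfrac14\beta_j^2+n^{-1/5}+\Lambda e^{-cj}(1+\beta_j)\Bigl(\beta_j\sum_{i=0}^j\beta_i\beta_{j-i}\Bigr)^{1/2}.
\end{equation}

{\em Centering.} Put $B=B_{t-1}\cdots B_{t-j}$, $A=K_tB$ and $H=A^\top J_t^\top J_tA$. Let $A_i$ be the matrix whose row $e$ is row $e_i$ of $A$, so that $\|A_i\|\le\sqrt D\|A\|$. Then
\[
H=\bar H+\sum_{i,i'}A_i^\top\diag(\xi^{ii'})A_{i'}\, ,\qquad
\xi^{ii'}_e=(J_t)_{ee_i}(J_t)_{ee_{i'}}-q_{ii'}(\tx^t_{e_i},\tx^t_{e_{i'}})\, ,
\]
where $q_{ii'}$ is computed with the law of $\tx^t_e$. We have $\theta\|K_t\|\le1/4$ and $\varphi^\top K_t=(1-\av{\chi\varphi})\varphi^\top$. For small $\varepsilon$, Lemma~\ref{lem:step} and (F3) therefore give $\bar H\preceq\frac18\|B\|^2$, outside an event of probability $e^{-n^{1/4}}$.

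{\em Integration by parts.} Fix $i,i'$ and drop them from $\xi$. Let $S_e$ consist of the labels read in the top step at $e$, together with those in the depth-$r$ trees of the inputs other than $e_i$ and $e_{i'}$. Then $\E_{S_e}\xi_e=0$. The Gaussian covariance identity gives, for smooth $Y$,
\[
\E[\xi_eY]=\sum_{v\in S_e}\E[\zeta_{ev}\,\partial_vY]\, ,\qquad
\zeta_{ev}=\int_0^1\E[(\partial_v\xi_e)(g^\tau)\mid g]\,d\tau\, ,
\]
where only the labels in $S_e$ are changed in $g^\tau$. Set $\zeta_{ev}=0$ for $v\notin S_e$, and put $Z_v=\diag(\zeta_{\cdot v})$ and $V_v=A_i^\top Z_vA_{i'}$. With $q=p/(2(j+1)^2)$, we obtain
\begin{equation}\label{eq:ibp}
\E\tr\bigl[A_i^\top\diag(\xi)A_{i'}H^{q-1}\bigr]=\sum_v\E\tr\bigl[V_v\,\partial_v(H^{q-1})\bigr]+\E\tr\bigl[\mathcal EH^{q-1}\bigr]\, .
\end{equation}
Here $\mathcal E$ collects the terms in which $\partial_v$ falls on row $e$ of $A_i$ or of $A_{i'}$.

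These terms are small. Expand the factors $K$ in row $e_i$ of $A$. We get a row of a product of $J$'s, plus terms of the form (scalar)$\,\times N^{-1}\varphi^\top\times\,$(product of $J$'s and $K$'s). The first term and the scalars depend only on the tree of $e_i$, which is disjoint from $S_e$. The matrices $J$ and $K$ have bounded absolute row and column sums. The absolute entries of $\partial_vJ$, $\partial_vK$ and $\partial_v\varphi(\tx)$ sum to at most $C^r$. So for $v\in S_e$ the derivative of the row has length at most $C^r/N$, and $\|\mathcal E\|\le C^r/\sqrt N\le n^{-1/4}$.

{\em The main term.} For a family of matrices $(Y_v)$ put
\[
\fam Y^2=\max\Bigl\{\Bigl\|\sum_vY_vY_v^\top\Bigr\|,\Bigl\|\sum_vY_v^\top Y_v\Bigr\|\Bigr\}\, .
\]
This defines a norm, and $\fam{MYM'}\le\|M\|\fam Y\|M'\|$. Work in an eigenbasis of $H$, with eigenvalues $\lambda_a\ge0$. The entry $(a,a')$ of $\partial_v(H^{q-1})$ is that of $\partial_vH$ times a divided difference, which is at most $q(\lambda_a^{q-2}+\lambda_{a'}^{q-2})$. The Cauchy--Schwarz inequality then gives
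\begin{equation}\label{eq:cs}
\sum_v\tr\bigl[V_v\,\partial_v(H^{q-1})\bigr]\le2q\,\fam V\fam{\nabla H}\tr H^{q-2}\, .
\end{equation}

We have $\fam{\nabla B_t}\le C(1+\max_e|\nabla\tx^t_e|)$. For $J_t$ this holds because $J_t$ is a sum of $D$ diagonal matrices times fixed bounded matrices. For $K_t$ it holds because $\sum_v\|\partial_vK_t\|^2\le C\av{|\nabla\tx^t|^2}$. The product rule, Lemma~\ref{lem:local}, (F4) and H\"older's inequality now give
\[
\|\fam{\nabla H}\|_q\le\Lambda\beta_j\sum_{a=0}^j\beta_a\beta_{j-a}\, .
\]
The exponents are admissible since $j^2+a^2+(j-a)^2+1\le2(j+1)^2$.

To bound $\fam V$, split $\zeta_{ev}$ according to whether $v$ lies in the first $h$ levels of the tree of $e$. The deep part contributes at most $C\|B\|^2\max_e|\zeta^{\rm deep}_{e\cdot}|$, and this maximum is at most $\Lambda\theta^{h/2}$ in $L^p$ by Lemma~\ref{lem:local}(a). In the shallow part each $Z_v$ has at most $C^h$ nonzero entries. If $\varrho$ is the largest length of a row of $A$, then $Z_vA_{i'}A_{i'}^\top Z_v\preceq C^h\varrho^2Z_v^2$, and likewise for $A_i$. So the shallow part contributes at most $C^h\varrho\|B\|\max_e|\zeta_{e\cdot}|$. By Lemma~\ref{lem:local}(b), $\|\varrho\|_p\le\Lambda\theta^{j/2}+C^j/\sqrt N$. Taking $h$ to be a small multiple of $j$, we get
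\[
\|\fam V\|_q\le\Lambda e^{-cj}(1+\beta_j)^2\, .
\]

Let $y^q=N^{-1}\E\tr H^q$. By \eqref{eq:ibp}, \eqref{eq:cs} and H\"older's inequality,
\[
y^q\le\bigl(\tfrac18\beta_j^2+Cn^{-1/4}\bigr)y^{q-1}+Cq\,\|\fam V\|_q\|\fam{\nabla H}\|_q\,y^{q-2}\, .
\]
Since $\beta_{j+1}^2\le N^{1/q}\sup_ty\le2\sup_ty$, this proves \eqref{eq:rec}.

{\em Solving the recursion.} Let $\varepsilon_0=\min(c/4,1/10)$, with $c$ from \eqref{eq:rec}, and let $\omega(j)=\varepsilon_0j\log(j_*/(2j))$. On $[0,j_*]$,
\[
\omega'\ge-2\varepsilon_0\, ,\qquad\omega(j)\ge-\varepsilon_0j\, ,\qquad\omega(i)+\omega(j-i)\le\omega(j)+\varepsilon_0j\, .
\]
We claim that $\beta_j\le e^{\omega(j)}$ for $j\le j_*$. For $j\le2c''j_*$, with $c''$ a small constant, this follows from $\beta_j\le C^j$. For $j\ge c''j_*$ we use induction. The last term of \eqref{eq:rec} is at most $\Lambda e^{-cj/2}e^{2\omega(j)}$. If $j_*$ is a large enough multiple of $\log\log n$, then $\beta_{j+1}^2\le\frac12e^{2\omega(j)}\le e^{2\omega(j+1)}$. Thus $\beta_{j_*}\le2^{-\varepsilon_0j_*}$, and Markov's inequality gives the lemma with $\rho=2^{-\varepsilon_0/2}$.
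\end{proof}

Suppose that the bound of Lemma~\ref{lem:op} holds for all blocks in a time interval. Since $C^{j_*}\le\Lambda$, on that interval we then have, with a larger $\rho<1$,
\begin{equation}\label{eq:contr}
\|\hat B_{t+j-1}\cdots\hat B_t\|\le\Lambda\rho^j\qquad\text{whenever}\qquad\max_i\|\hat B_i-B_i\|\le\eta^{1/3}\, .
\end{equation}

\subsection{Density evolution at all times}

Let $T$ be a large multiple of $\log n$.

\begin{lemma}\label{lem:track}
Fix $\sigma$ near $\sigma^*$. With probability at least $1-e^{-\log^3n}$, the following hold for all drivings and all $t$. The bound \eqref{eq:contr} holds, and
\[
|x^t-\tx^t|_\infty+|\av{\psi(x^t)}-\mu_t(\psi)|\le\eta^{1/2}\, .
\]
If $t>2T$, then $x^t$ is within $n^{-10}$ of the state reached at time $2T$ under the driving $s_{t-2T},\dots,s_{t-1}$.
\end{lemma}

\begin{proof}
First fix a driving, let $t\le2T$, and take $p=\log^3n$. Extend $F$ and $\psi$ smoothly to messages near $I$. Let ${\rm cl}$ be a smooth $1$-Lipschitz function, bounded by $2\eta^{1/2}$ and equal to the identity on $[-\eta^{1/2},\eta^{1/2}]$. Define $w^0=0$ and
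\begin{equation}\label{eq:clip}
w^{t+1}=B_tw^t+\bigl[\sF_t(\tx^t+{\rm cl}\,w^t)-\tx^{t+1}-B_t\,{\rm cl}\,w^t\bigr]\, .
\end{equation}
As long as the clipping is inactive, $w^t=x^t-\tx^t$. Each coordinate of the bracket is at most $\Lambda\eta$ in $L^p$, by Taylor's formula, Lemma~\ref{lem:local} and (F3). Put $\omega_p=\max_{e,t\le2T}\|w^t_e\|_p$. We write $\iota$ for any quantity bounded by $\Lambda\eta(1+\omega_p)$.

{\em Locality.} Differentiating \eqref{eq:clip} gives $\nabla w^{t+1}=\hat B_t\nabla w^t+\Gamma_t$, where $\Gamma_t$ is the derivative in the labels at fixed $w^t$. The matrix $\hat B_t$ is a bounded matrix of range one step, plus a matrix with entries $O(1/N)$. Let $\Omega=1+\max_t|w^t|_\infty$. Then $\Gamma_t$ is a matrix of range $r+1$ with entries at most $C^r\Omega$, plus a matrix with entries at most $C^r\Omega/N$. By \eqref{eq:jac}, (F3) and Lemma~\ref{lem:op}, the bound \eqref{eq:contr} applies to the $\hat B_t$ outside an event of probability $CTe^{-\log^5n}$. All quantities are at most $n^C$, so that event is negligible in $L^p$.

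Unroll the recursion, and consider the part of $\nabla w^t_e$ outside the depth-$R$ tree of $e$. Terms with fewer than $R-r-1$ factors $\hat B$ have entries at most $C^R\Omega/N$ there. The other terms are bounded by \eqref{eq:contr}. So this part has length at most
\[
\bigl(C^R/\sqrt N+\Lambda C^r\rho^{R-r}\bigr)\Omega\le\eta\,\Omega\, ,
\]
provided that $r/R$ is small enough. Let $\check w^t_e$ be the conditional mean of $w^t_e$ given the labels of that tree. By (F1), $\|w^t_e-\check w^t_e\|_p\le\iota$.

{\em Means.} Define functionals on $C^1(I)$ by $M^t_e(\phi)=\E[w^t_e\phi(\tx^t_e)]$, and let $\bar M^t$ be their average over $e$. By (F3), $\av{\varphi(\tx^t)w^t}$ is within $\iota$ of $\bar M^t(\varphi)$ in $L^p$. Hence, up to $\iota$ in $L^p$,
\begin{equation}\label{eq:lin}
w^{t+1}_e=\sum_i(J_t)_{ee_i}z_{e_i}\, ,\qquad z=\check w^t-\bar M^t(\varphi)\chi(\tx^t)\, .
\end{equation}
The pairs $(\tx^t_{e_i},z_{e_i})$ and the labels of the top step are independent. Multiply \eqref{eq:lin} by $\phi(\tx^{t+1}_e)$, use Lemma~\ref{lem:local}, and take expectations. With $\sL_t$ and $\sM_t$ computed from the law of $\tx^t_e$, we get
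\[
\bar M^{t+1}=\bar M^t\sM_t+O(\iota)\, ,\qquad
M^{t+1}-\bar M^{t+1}=(P^m-\Pi)(M^t-\bar M^t)\sL_t+O(\iota)\, .
\]
The first relation gives $\|\bar M^t\|\le\iota$. By \eqref{eq:gap}, the absolute row sums of $P^{mj}-\Pi$ are at most $\min(2,\sqrt N\rho^j)$. With Lemma~\ref{lem:step}(c), the second relation gives
\[
\max_{e,t}\|M^t_e\|\le\iota\sum_{j\ge0}e^{\varepsilon j}\min(2,\sqrt N\rho^j)\le n^{C\varepsilon}\iota\, .
\]

{\em Moments.} Square the sum in \eqref{eq:lin} and take expectations. The diagonal terms add up to at most $\theta^2\max_e\E z_e^2$. Each other term is the tensor product of two functionals of norm at most $n^{C\varepsilon}\iota$, applied to the smooth function $q_{ii'}$. So $\omega_2\le\theta\omega_2+n^{C\varepsilon}\iota$.

Next iterate \eqref{eq:lin} for $i=O(\log p)$ steps, using $|\partial_iF|\le\theta$. Up to $\iota$ in $L^p$, we find that $|w^t_e|$ is at most $\theta^i$ times a sum of $D^i$ independent variables $|\check w^{t-i}_{e'}|$; the sum is absent if $t\le i$. As in Lemma~\ref{lem:local}, (F2) gives $\omega_p\le\Lambda\omega_2+\iota+\frac12\omega_p$. Altogether
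\[
\omega_p\le n^{C\varepsilon}\Lambda\eta\,(1+\omega_p)\, .
\]
For small $\varepsilon$ this forces $\omega_p\le\eta^{3/4}$. By Markov's inequality, $\max_t|w^t|_\infty\le\eta^{2/3}$ with probability $1-e^{-c\log^4n}$. The clipping is then inactive, and (F3) gives the bound on $\av{\psi(x^t)}$.

{\em All drivings and all times.} Up to time $2T$, all quantities are $n^C$-Lipschitz in the driving. A union bound over a net of $e^{C\log^2n}$ drivings proves the assertions for $t\le2T$, with $C\eta^{2/3}$ in place of $\eta^{1/2}$.

For $t>2T$ we use induction on $t$. Compare the given run with the run driven by $s_{t-2T},\dots,s_{t-1}$, aligned at their final times. Pinned DE contracts by $\frac12$, so by \eqref{eq:liploc} their local messages and their matrices $B$ agree up to $n^{-10}$ during the last $T$ steps. This gives the block bounds for the given run. By induction both runs are $C\eta^{1/2}$-close to the same local messages before the final time. So \eqref{eq:jac} and \eqref{eq:contr} apply to the Jacobians averaged over the segments joining them. The final states therefore differ by at most $\Lambda\rho^T\sqrt N\le n^{-10}$. The bounds at time $t$ follow from those at time $2T$.
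\end{proof}

\subsection{Passing the critical point}

Choose $c_1>0$ so that $n^{-c_1}$ is of order $\eta^{1/5}$, and fix $\sigma$ with $|\sigma-\sigma^*|\le n^{-c_1}$. We work on the event of Lemma~\ref{lem:track}. Regard $\Psi_t=\av{\psi(x^t)}$ as a function of the driving.

The function $\Psi_t-\mu_t(\psi)$ is bounded by $\eta^{1/2}$, and its second derivative in $s_{t-j}$ is at most $C^j$. Hence its first derivative is $O(C^j\eta^{1/4})$. By \eqref{eq:contr} and \eqref{eq:dekernel}, that derivative is also at most $\Lambda\rho^j$. Take the smaller of the two bounds and use \eqref{eq:dekernel} again. For some $\rho_1<1$ independent of $\varepsilon$, we get
\begin{equation}\label{eq:kernel}
\left|\frac{\partial\Psi_t}{\partial s_{t-j}}-\mathbf 1_{j=1}\right|\le C\varepsilon\rho_1^j\, .
\end{equation}

Under the constant driving $s$, both $x^t$ and $x^{t+1}$ are $C\eta^{1/2}$-close to $\tx^t$ for $t\ge T$. By \eqref{eq:contr}, $|x^{t+1}-x^t|\le n^C\rho^t$. So $\Psi_t$ has a limit, which we write as $s+h(s)$. Its distance from the limit is also at most $C2^{-t}+2\eta^{1/2}$. After increasing $\rho_1$, we have
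\begin{equation}\label{eq:h}
|\Psi_t-s-h(s)|\le C\rho_1^t\, ,\qquad|h(s)-h_\infty(\sigma,s)|\le\eta^{1/2}\, .
\end{equation}
By \eqref{eq:kernel}, $h$ is $C\varepsilon$-Lipschitz. By \eqref{eq:parabola}, $h(s)\ge cs^2$ for $n^{-c_1/3}\le|s|\le\delta$. Let $h_{\min}$ be the minimum of $h$ on $|s|\le n^{-c_1/3}$.

\begin{lemma}\label{lem:pass}
The following hold outside an event of probability $Ce^{-\log^3n}$. If $h_{\min}\le0$, the ordinary decoder has at least $\gamma n$ wrong bits after every iteration. If $h_{\min}>0$, it gets below $\gamma n$ wrong bits within $C(\log n+1/h_{\min})$ iterations.
\end{lemma}

\begin{proof}
Let $s_t$ be the average of $\psi$ in the ordinary decoder after $t_0+mt$ iterations. Until this sequence leaves $[-\delta,\delta]$, the pinned decoder driven by it has zero control and equals the ordinary decoder. Lemma~\ref{lem:track} applies to it, since that lemma holds for all drivings at once.

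Let $t_1$ be a small multiple of $\log n$. By (F3), $s_t=\mu^*_{t_0+mt}(\psi)+O(n^{-c})$ for $t\le t_1$. By (C3), these values lie in $[-\delta,\delta]$, and $-s_{t_1}$ is of order $1/\log n$. In particular $h(s_{t_1})\ge c/\log^2n$.

Put $\Delta_t=s_t-s_{t-1}$, $h_t=h(s_t)$ and $E_t=\rho_1^t/\varepsilon+\sum_{i=1}^t\rho_1^{t-i}|\Delta_i|$. Compare the actual driving with the constant driving $s_t$. By \eqref{eq:kernel} and \eqref{eq:h},
\[
|\Delta_{t+1}-h_t|\le\varepsilon'E_t\, ,\qquad E_{t+1}\le|h_t|+(\rho_1+\varepsilon')E_t\, ,
\]
where $\varepsilon'=C\varepsilon$ also bounds the Lipschitz constant of $h$. Let $\vartheta=1-\rho_1$, and take $\varepsilon'\le\vartheta/8$. Call $t$ {\em slow} if $\vartheta E_t\le4|h_t|$.

If $t$ is not slow, then $E_{t+1}\le(1-\vartheta/2)E_t$. Since $h_{t_1}\ge c/\log^2n$, some $t\le t_1$ must be slow. If $t$ is slow, then
\[
|\Delta_{t+1}-h_t|\le|h_t|/2\, ,\qquad|h(s)-h_t|\le2\varepsilon'|h_t|\quad\text{for $s$ between $s_t$ and $s_{t+1}$}\, .
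\]
It follows that $\vartheta E_{t+1}\le(4-2\vartheta)|h_t|\le4|h_{t+1}|$, so $t+1$ is slow too. From $t_1$ on, therefore, $s_t$ increases by amounts between $h_t/2$ and $3h_t/2$, and it never crosses a zero of $h$. If $h_{\min}\le0$, it stays in $[-\delta,\delta]$ forever. If $h_{\min}>0$, it first exceeds $\delta$ at a time $t_2\le t_1+C/h_{\min}$.

It remains to count wrong bits. Fix $j$ and a Lipschitz function $\phi$. After $j$ ordinary iterations from $x^t$, the average of $\phi$ over the first edges is $(\cT_\sigma^j\mu_t)(\phi)+o(1)$, uniformly in $t$ and in the driving. This follows from Lemma~\ref{lem:track}, (F3) and the same net as before. We may require it simultaneously for all $j\le\log\log n$ and for a slowly growing part of a countable dense set of functions $\phi$. The first $t_0$ iterations are covered by (F3) directly.

If $h_{\min}\le0$, then $\|\mu_t-\mu^*\|\le C\delta$ for all $t$. For small $\delta$, condition (C3) then keeps the fraction of wrong bits above $\gamma$.

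Suppose that the second claim fails along a sequence of instances with $n\to\infty$. The controls of pinned DE are at most $\eta^{1/2}$, and $t_2-t_1\to\infty$ because $h(s)\le Cs^2+o(1)$. Along a subsequence, the laws $\mu_{t_2-j}$ converge to $\nu_{-mj}$, where $(\nu_j)$ is a two-sided DE trajectory at $\sigma^*$ with $\nu_0(\psi)\ge\delta$. Moreover
\[
\nu_{-m(j-1)}(\psi)-\nu_{-mj}(\psi)\ge c\,\nu_{-mj}(\psi)^2\qquad(j\ge1)\, ,
\]
so $\nu_{-mj}(\psi)\to0$. Contraction of pinned DE then gives $\nu_{-j}\to\mu^*$. By (C3), $\nu_j\{x\le0\}<\gamma$ for some fixed $j$, which is positive since $\delta$ is small. So for large $n$ in the subsequence, the decoder succeeds $j$ iterations after step $t_2$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We now replace $h(s)$ by $\Psi_{T'}-s$ under the constant driving $s$, where $T'$ is a large multiple of $\log n$. By \eqref{eq:h}, this changes $h$ by at most $n^{-10}$ on the good event. The new $h$ is a smooth function of all the labels, with gradient at most $n^C$ everywhere. Let $|s|\le n^{-c_1/3}$.
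\vspace{0.2cm}

{\bf The gradient.} Apply Lemma~\ref{lem:local} at $\sigma^*$ with zero driving, and let $t\to\infty$. This shows that the $X_e$ of Section 3 have law $\mu^*$ and satisfy the decoding recursion. It also shows that they are within $Cp^C\theta^{r'/2}$ in $L^p$ of their conditional means $x^*_e$ given the first $r'$ levels, for any $r'$.

Take $r'$ to be a small multiple of $\log n$, and use Lemma~\ref{lem:local} and \eqref{eq:liploc} with $r'$ in place of $r$. Together with Lemma~\ref{lem:track}, they give $|x^t-x^*|_\infty\le n^{-c}$ for $T'/2\le t\le T'$, outside an event of probability $Ce^{-\log^3n}$.

Evaluate $J$, $B$, $\varphi$ and $\chi$ at $(\sigma^*,0,x^*)$, and let $\Gamma$ be the matrix of derivatives of one step in the labels. Let $j$ be a still smaller multiple of $\log n$. The chain rule and \eqref{eq:contr} give, in Euclidean norm,
\[
\nabla h=\frac1N\sum_{i=0}^j\varphi^\top B^i\Gamma+O(n^{-1/2-c})\, ,\qquad
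|\varphi^\top B^i|\le\sqrt N(\Lambda\rho^i+n^{-c})\quad(i\le j)\, .
\]
By (F3), $N^{-1}\varphi^\top J^i\chi=\mu^*(\chi\cL^{mi}\varphi)+O(n^{-c})=1+O(n^{-c})$. Hence
\[
\varphi^\top J^iB=\varphi^\top J^{i+1}-\varphi^\top+O(n^{1/2-c})\, .
\]
By induction, $\sum_{i'\le i}\varphi^\top B^{i'}=\varphi^\top J^i+O(n^{1/2-c})$ for $i\le j$. The feedback has dropped out.

Write $\Gamma=\Gamma^{(0)}+\dots+\Gamma^{(m-1)}$ according to the iteration in which a label is read. Up to $O(n^{-c})$ in $L^2$, the entry $(\varphi^\top J^i\Gamma^{(a)})_v$ is $\Theta_{mi+a}$ rooted at $v$. Averaging over $v$ gives
\[
\|\Theta_{mi+a}-\Theta_{m(i-1)+a}\|_2\le\Lambda\rho^i+n^{-c}\qquad(1\le i\le j)\, .
\]
The left side does not depend on the graph. Apply the bound to one of the covers of Section 3 with $\log n$ of order $i$. We find that each sequence $(\Theta_{mi+a})_i$ converges exponentially fast in $L^2$. So $\Theta$ exists, and outside an event of probability $Ce^{-\log^3n}$,
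\begin{equation}\label{eq:grad}
\nabla h=\frac mN\,\hat\Theta+O(n^{-1/2-c})\, .
\end{equation}
Here $\hat\Theta_v$ is a function of the labels within $R$ steps of $v$. It is bounded by $C^j$, it does not depend on $(\sigma,s)$, and it is within $n^{-c}$ in $L^2$ of $\Theta$ rooted at $v$.
\vspace{0.2cm}

{\bf The mean.} The rule $f$ depends on $(\sigma,g)$ only through $\sigma g$, so $g\,\partial_gf=\sigma\,\partial_\sigma f$. Therefore
\[
\E[g_o\Theta_i]=l\sigma^*\,\E[(\cL^i\varphi)(f)\,\partial_\sigma f]=-l\sigma^*b\qquad\text{for every $i$}\, .
\]
The integral in \eqref{eq:alpha} gives weight $1/(q+1)$ to the squared norm of the Hermite component of $\Theta$ of degree $q$. Keeping only $q=1$ gives $\alpha^2\ge(\sigma^*)^2/2$.

For the same reason $\sigma\,\partial_\sigma h=g\cdot\nabla h$, so \eqref{eq:grad} gives $\partial_\sigma\E h(s)=-mb+O(n^{-c})$. Let $\bar h(\sigma)$ be the minimum of $\E h(s)$ over $|s|\le n^{-c_1/3}$. By \eqref{eq:parabola} and \eqref{eq:h}, $|\bar h(\sigma^*)|\le C\eta^{1/2}$. Thus $\bar h$ has a unique zero $\sigma_G$, with $|\sigma_G-\sigma^*|\le C\eta^{1/2}\le n^{-2c_1}$, and
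\[
\bar h(\sigma)=mb\,(\sigma_G-\sigma)\bigl(1+O(n^{-c})\bigr)\, .
\]

{\bf The fluctuation.} Put $Z=\sqrt n\,(h(0)-\E h(0))$. Apply (F1) to $h(s)-h(0)$ with $p=\log^{3/2}n$, use \eqref{eq:grad}, and take a union bound over a polynomial net of values of $s$. With probability $1-O(1/n)$,
\[
h_{\min}=\bar h(\sigma)+Z/\sqrt n+O(n^{-1/2-c})\, .
\]
For a centered smooth function $Z$ of a standard Gaussian vector, with bounded gradient, and for any $\varsigma>0$, one has \cite{Cha09,NP12}
\[
d_{\rm TV}\bigl(Z,\mathcal N(0,\varsigma^2)\bigr)\le\frac2{\varsigma^2}\,\E\Bigl|\varsigma^2-\int_0^1\nabla Z(g)\cdot\nabla Z(g^\tau)\,d\tau\Bigr|\, .
\]
By \eqref{eq:grad}, the integrand is $(m/l)^2n^{-1}\sum_v\hat\Theta_v(g)\hat\Theta_v(g^\tau)+O(n^{-c})$ in $L^1$. By (F3) and \eqref{eq:alpha}, the right side is $O(n^{-c})$ for $\varsigma=mb\alpha$.

By Lemma~\ref{lem:pass}, the failure probability lies between $\Pr\{h_{\min}\le-n^{-3/4}\}$ and $\Pr\{h_{\min}\le n^{-3/4}\}$, up to $O(1/n)$. This holds with or without a limit of $n$ iterations. Both probabilities equal the right side of \eqref{eq:main}. \qed

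\subsection{Proof of Proposition~\ref{prop:ex}}

(a) For two inputs the check rule is $\log\cosh\frac{x_1+x_2}2-\log\cosh\frac{x_1-x_2}2$. The absolute values of its two derivatives sum to at most one. By associativity the same holds for any number of inputs. Hence $|\partial_if|\le a$ and $\sum_i(\partial_if)^2\le a^2(l-1)<1$. The derivatives of $\tanh$ decay exponentially, so (A1) holds.

Choose $\epsilon>0$ with $\rho=\sup\sum_i(|\partial_if|+\epsilon)^2<1$. Take a tree of depth $j$ with independent leaves of law $\mu^*$. Replacing one leaf by $x$ changes the $i$-th derivative along its path by at most $Ca^i$. So the new product of derivatives is at most $C_\epsilon\prod(|\partial f|+\epsilon)$ in absolute value, where the factors are evaluated before the replacement. Squaring and summing over leaves gives $\cS^j1(x)\le C_\epsilon^2\rho^j$, which is (A2).

(b) The rule is multilinear, it maps into $[-1,1]$, and $|\partial_if|\le0.995$. So (A1) holds. The mean
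\[
\bar\lambda=\E\lambda(y)=0.99\,\bigl(1-2Q((\sigma^2+1/16)^{-1/2})\bigr)
\]
has a negative derivative in $\sigma$. The mean $p$ of the messages evolves by the increasing map
\[
p\mapsto p^3+\bar\lambda\,\frac{1-p^6}2=p+\frac{1-p^6}2\Bigl(\bar\lambda-\frac{2p}{1+p^2+p^4}\Bigr)\, .
\]
The last fraction has a unique, non-degenerate maximum $0.812\ldots$, at the point $p_*>0$ with $p_*^2=(\sqrt{13}-1)/6$. Define $\sigma^*$ by setting $\bar\lambda$ equal to this maximum. Then $p_t$ increases to $p_*$, and $t(p_t-p_*)$ has a finite negative limit. A two-sided orbit that leaves $p_*$ increases to $1$, and so its error probability tends to zero.

With $z=p^3\in[0,0.287]$, the second moment evolves by
\[
\Phi(q)=\tfrac12(q^3+z^2)+\bar\lambda z(1-q^3)+\tfrac14\E[\lambda^2]\,(1-2z^2+q^6)\, .
\]
For $0\le q\le2/3$ we have $\Phi(q)\le\frac12q^3+\bar\lambda z+\frac14(1+q^6)<2/3$. For $|q|\le2/3$ we have $|\Phi'(q)|\le\frac32q^2(1+|q|^3)<0.87$. So the second moments converge to some $q_*\le2/3$.

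Couple two laws with moments $(p_*,q_*)$. By multilinearity, one iteration maps $\E[XX']$ to $\Phi(\E[XX'])$. It therefore multiplies $\E(X-X')^2$ by at most $0.87$. The set of limit points of $(\mu^*_t)$ is compact and is mapped onto itself, so it is a single law $\mu^*$.

At $\mu^*$ we have $\cS1=\Phi'(q_*)<0.87$, which gives (A2). Also $\cL1=1$ and $(\cL\phi)'=\cS\phi'$, which gives (C1) with $\varphi=1$ and $\psi=x-p_*$. The constant $\kappa$ is half the second derivative of the map for $p$, and $b=-\frac12(1-p_*^6)\,d\bar\lambda/d\sigma$. Both are positive.

Finally, a law with mean at most $p_*$ has a point $x\le p_*$ in its support. The support of its image contains $x^3-0.495\,(1-x^6)<0$. So $\mu^*$ and every $\mu^*_t$ with $t\ge1$ give positive mass to $\{x<0\}$. By weak convergence these masses are bounded away from zero. This completes (C3) for small $\gamma$. \qed

\end{document}
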